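\documentclass[a4paper]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\VC}{\mathrm{VCdim}}
\newcommand{\V}[1]{\mathfrak{V}_{\leq #1}^{\Leftrightarrow}}

\begin{document}
\title{Two loops and the VC dimension of binary strings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary string has a VC dimension, obtained by reading its substrings as subsets of $\mathbb{N}$. Johnson proved that for $d\geq 2$ the bi-infinite binary strings of VC dimension at most $d$ form a shift space which is not sofic. We give a short proof using only the pigeonhole principle. The strings of period $0^N1$ have dimension one, but a finite labelled graph that reads all of them also reads a string of infinite dimension. The argument does not depend on $d$ and includes the case $d=1$, so the shift space is sofic exactly when $d=0$.
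\end{abstract}

\section{Introduction}

One way to call a collection of strings simple is to say that a machine with finite memory can generate it. In symbolic dynamics this leads to the sofic shifts, whose members are read along the walks of a finite graph \cite{LM}. Another way is to say that no string in the collection shows all possible patterns on a large set of positions. This leads to the dimension of Vapnik and Chervonenkis \cite{VC}, familiar from statistics, learning theory and model theory.

Johnson \cite{J} studied the VC dimension of binary strings and showed that these two kinds of simplicity differ. Write $\V{d}$ for the set of bi-infinite binary strings of VC dimension at most $d$. His theorem is that $\V{d}$ is not sofic when $d\geq 2$.

The proof in \cite{J}, which is the only earlier one we know, exhibits infinitely many follower sets. It begins with a word whose last symbol raises the dimension from $d$ to $d+1$. One lemma shows that spreading out a word with zeros preserves its dimension. A second, which needs $d\geq 2$, shows that a sufficiently distant final 1 does not raise the dimension of a suitably padded word. A recursively chosen sequence of spacings then separates the follower sets.

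None of these steps is needed if we look at dimensions $1$ and $\infty$ in place of $d$ and $d+1$. A finite graph that reads $0^N10^N1\cdots$ for a large $N$ has two loops at a common vertex, one reading only zeros and the other reading a 1. Choosing freely between the loops shatters arbitrarily large sets. It follows that every sofic shift containing $\V{1}$ has a member of infinite VC dimension. The use of two loops is a classical device from automata theory, and we give its sources in Section \ref{Sconn}.

\subsection{The plan of this paper}

Section \ref{Sdef} contains the definitions. Section \ref{Sex} gives one family of strings of dimension one and another of infinite dimension. In Section \ref{Ssofic} we pass from the first family to the second, which proves the main result, Theorem \ref{Tmain}. Section \ref{Sother} records direct arguments for two other results of \cite{J}, and the last section discusses related work. No result of \cite{J} is assumed.

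\section{Strings as set families}\label{Sdef}

We follow the definitions of \cite{J}. Strings are over the alphabet $\{0,1\}$ and may be finite, infinite on the right, or bi-infinite. A \textit{word} is a finite string, possibly empty. Substrings are contiguous.

A word $s=s_0s_1\cdots s_{m-1}$ determines the set $n(s)=\{i: s_i=1\}\subseteq\mathbb{N}$. A string $S$ \textit{shatters} a finite set $B\subseteq\mathbb{N}$ if every subset of $B$ has the form $n(s)\cap B$ for some finite substring $s$ of $S$. The \textit{VC dimension} $\VC(S)$ is the supremum of the sizes of the sets that $S$ shatters.

\medskip
\textbf{Example}: The substrings of $101$ give the sets $\emptyset$, $\{0\}$, $\{1\}$ and $\{0,2\}$, so $\VC(101)=1$. The string $1101$ shatters $\{0,1\}$, by way of its substrings $0$, $1$, $01$ and $11$.
\medskip

A \textit{shift space} is the set of all bi-infinite strings that avoid some given list of words. Shattering a finite set takes only finitely many substrings, so $\VC(S)$ is the supremum of the dimensions of the finite substrings of $S$. Hence $\V{d}$ is a shift space: the forbidden words are those of dimension greater than $d$.

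By a \textit{labelled graph} we mean a finite directed graph, with loops and multiple edges allowed, in which each edge carries a 0 or a 1. The label of a walk is the string of symbols on its edges. A shift space $X$ is \textit{sofic} if it is the set of labels of the bi-infinite walks in some labelled graph $G$. Let $B(X)$ be the set of words occurring in members of $X$. We will use only two properties of $G$.
\begin{enumerate}
\item[(a)] Every word in $B(X)$ labels a walk in $G$.
\item[(b)] The label of every bi-infinite walk in $G$ belongs to $X$.
\end{enumerate}

Johnson works with the equivalent condition that there are only finitely many \textit{follower sets} $F(w)=\{z: wz\in B(X)\}$, for $w\in B(X)$; see \cite[Section 3.2]{LM}. A reader who prefers that definition gets (a) and (b) directly. Take the follower sets as vertices, with an edge labelled $c$ from $F(w)$ to $F(wc)$ whenever $wc\in B(X)$. The words labelling walks from $F(w)$ are exactly the members of $F(w)$. So the labels of finite walks are exactly the words of $B(X)$, which gives both properties.

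\section{Examples of low and high dimension}\label{Sex}

For $N\geq 1$, let $R_N=\cdots 0^N1\,0^N1\,0^N1\cdots$ be the bi-infinite repetition of the word $0^N1$.

\begin{lemma}\label{Llow}
For every $N\geq 1$ we have $\VC(R_N)=1$.
\end{lemma}
\begin{proof}
Clearly $\{0\}$ is shattered. Suppose that $\{a,b\}$ is shattered, with $a<b$. Some substring has a 1 at both $a$ and $b$, so the period $N+1$ divides $b-a$. But then every substring with a 1 at $b$ also has a 1 at $a$, and the subset $\{b\}$ is never cut out.
\end{proof}

At the other extreme, call an infinite string \textit{universal} if it contains every word. We get a bi-infinite example by writing all the words one after another and filling in zeros on the left.

\begin{lemma}\label{Lhigh}
Let $x$ and $y$ be words of the same length $L$, with $x_j=0$ and $y_j=1$ for some $j$. Let $S$ be obtained from a universal string by writing $x$ for each 0 and $y$ for each 1. Then $\VC(S)=\infty$.
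\end{lemma}
\begin{proof}
Each word $c_0\cdots c_{k-1}$ occurs in the universal string. Its image is a substring $s$ of $S$ with $s_{j+iL}=c_i$ for all $i<k$. Thus $S$ shatters $\{j+iL: 0\leq i<k\}$ for every $k$.
\end{proof}

\section{The structure of strings of bounded VC dimension}

\subsection{Sofic shifts}\label{Ssofic}

We now show that a finite graph cannot read all the examples of the first kind without reading one of the second kind.

\begin{lemma}\label{Lloops}
Let $G$ be a labelled graph with $N\geq 1$ vertices in which $(0^N1)^{N+1}$ labels a walk. Then some bi-infinite walk in $G$ has a label of infinite VC dimension.
\end{lemma}
\begin{proof}
While reading a block $0^N$, the walk makes $N+1$ visits to vertices, so it repeats a vertex. Choose such a repeated vertex for each of the $N+1$ blocks. Two blocks must receive the same vertex $v$.

The repetition inside one block gives a closed walk at $v$ labelled $0^p$, with $p\geq 1$. Travelling from $v$ in the earlier block to $v$ in the later block gives a closed walk whose label $w$ contains a 1. Hence
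$$x=0^{p|w|}\qquad\text{and}\qquad y=w^p$$
are words of equal length that both label closed walks at $v$. These walks can be followed in any order, so every bi-infinite concatenation of copies of $x$ and $y$ labels a walk. Since $x$ consists of zeros and $y$ contains a 1, Lemma \ref{Lhigh} applies.
\end{proof}

\begin{theorem}\label{Tmain}
Every sofic shift containing $\V{1}$ has a member of infinite VC dimension. In particular, $\V{d}$ is not sofic for any integer $d\geq 1$.
\end{theorem}
\begin{proof}
Let $X\supseteq\V{1}$ be sofic, with a graph $G$ on $N$ vertices satisfying (a) and (b). By Lemma \ref{Llow}, $R_N\in X$, so $(0^N1)^{N+1}$ labels a walk in $G$. By Lemma \ref{Lloops} and (b), $X$ contains a string of infinite VC dimension.
\end{proof}

The range of $d$ is the best possible. Any string containing a 1 shatters $\{0\}$, so $\V{0}$ consists of the zero string alone, and this is read along a single loop.

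The same lemma says something about the formal language of finite strings of bounded dimension, whose complexity is asked about in \cite{J}.

\begin{corollary}
For each integer $d\geq 1$, the words of VC dimension at most $d$ do not form a regular language.
\end{corollary}
\begin{proof}
Suppose that a finite automaton accepts these words. Delete the states that lie on no accepting walk, and let $N$ states remain. The label of any finite walk is now a substring of an accepted word, so the label of any bi-infinite walk has dimension at most $d$. But $(0^N1)^{N+1}$ is accepted by Lemma \ref{Llow}, and this contradicts Lemma \ref{Lloops}.
\end{proof}

\subsection{Alternations and real numbers}\label{Sother}

Two other results highlighted in \cite{J} follow from standard arguments. They play no part in Theorem \ref{Tmain}.

\begin{proposition}
If $S$ has $m<\infty$ maximal blocks of 1's, then $\VC(S)\leq 2m$.
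\end{proposition}
\begin{proof}
For each finite substring $s$, the set $n(s)$ is a union of at most $m$ intervals. Such a set cannot cut out $\{a_0,a_2,\ldots,a_{2m}\}$ from $a_0<a_1<\cdots<a_{2m}$.
\end{proof}

The VC dimension of a real number is that of its binary expansion. We disregard the sign and the point, and use the expansion ending in zeros when there is a choice.

\begin{proposition}
The reals of finite VC dimension form a meagre set of Lebesgue measure zero.
\end{proposition}
\begin{proof}
By Lemma \ref{Lhigh} with $x=0$ and $y=1$, the digits after the point of such a real omit some word $w$. There are countably many words, so it is enough to treat the set $E_w$ of reals whose digits after the point omit $w$. Every open interval has a dyadic subinterval on which $w$ occurs among these digits, so $E_w$ is nowhere dense. Looking at $k$ disjoint blocks of $|w|$ digits, we see that $E_w$ meets each interval $[m,m+1]$, $m\in\mathbb{Z}$, in a set of measure at most $(1-2^{-|w|})^k$. This tends to zero as $k\to\infty$.
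\end{proof}

\section{Connections with automata and entropy}\label{Sconn}

The first pigeonhole step in Lemma \ref{Lloops} is the one in the usual proof of the pumping lemma. The passage from two loops to arbitrary concatenations is also well known. Two loops at one state with non-commuting labels force a regular language to grow exponentially, provided the state lies on an accepting walk. This goes back to the work of Ginsburg and Spanier on bounded languages \cite{GS}, and appears in Szilard, Yu, Zhang and Shallit \cite{SYZS}. Krieger, Rampersad and Shallit \cite[Lemma 3]{KRS} give a concise proof and an account of the history. What we add is the observation that the strings $R_N$, which have dimension one, already force such a pair of loops. This removes all need to control the dimension of a word as it is modified.

Shattered sets are studied in dynamics under the name of independence sets. A binary shift has positive entropy exactly when it has an independence set of positive density. Falniowski, Kulczycki, Kwietniak and Li \cite{FKKL} prove a refinement of this statement and trace it to Weiss and others. We do not need that theory, because two loops of equal length display a shattered arithmetic progression explicitly.

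Peltom\"aki and Salo \cite{PS} also obtain independent choices from a nonzero periodic point, in shifts that are closed under lowering symbols. For $d\geq 1$ the shift $\V{d}$ lacks this closure property, since it contains the constant string of 1's but not every string. In our proof the loop of zeros supplies the missing freedom.

\end{document}
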